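# The Smoothed Rank of the Max-Cut Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many columns the Burer–Monteiro factorization needs in order to solve the unit-diagonal semidefinite program. The classical answer for generic cost matrices is about $\sqrt{2n}$, and earlier smoothed analyses require a rank of at least this order. We show that the correct exponent under Gaussian smoothing is $2/5$. Take any cost matrix of norm at most one, and add Gaussian noise whose norm is of order $\sigma$. With high probability, the optimum has rank at most $n^{2/5+\varepsilon}\sigma^{-3/5}$, and from that rank on every second-order critical point of the factorization is globally optimal. The exponent $2/5$ cannot be lowered. The proof bounds the small eigenvalues of the dual certificate without identifying the primal solution.

## 1 Introduction

Semidefinite relaxation is a standard way to infer binary labels from pairwise observations. It is used in community detection, synchronization, graph partitioning and inference in Markov random fields. These tasks lead to the same semidefinite program (SDP), in which a symmetric matrix $A\in\mathbb R^{n\times n}$ collects the observations:

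$$
\text{maximize }\ \langle A,X\rangle\qquad\text{subject to }\ X\succeq0,\quad \operatorname{diag}(X)=\mathbf 1. \tag{1}
$$

Large instances are solved by writing $X=UU^\top$ with $U\in\mathbb R^{n\times k}$ and running a local method on $U$ (Burer and Monteiro, 2003). The basic question is how large $k$ must be.

Some optimum always has rank at most $\sqrt{2n}$ (Barvinok, 1995; Pataki, 1998). Boumal et al. (2020) proved that if $k(k+1)/2>n$, then for almost every $A$ all second-order critical points are optimal. Waldspurger and Waters (2020) showed that slightly below this rank, spurious local optima occur for a set of costs of positive measure. Smoothed analyses perturb an arbitrary cost at random (Bhojanapalli et al., 2018; Pumir et al., 2018; Cifuentes and Moitra, 2022), and they too require $k$ of order at least $\sqrt n$.

Below that rank, the available results are approximate or need special costs. Mei et al. (2017) bounded the optimality gap by $O(n\|A\|/k)$. Exact guarantees hold when the optimum has rank one and its certificate is well conditioned (Ling, 2025; Rakoto Endor and Waldspurger, 2024). For pure noise, Hastings (2000) predicted an optimum of rank about $n^{2/5}$, and a recent preprint (arXiv:2612.48601) analyzes random instances at this scale. Rakoto Endor and Waldspurger suggest that the bad set of costs may be small, so that typical costs avoid it even below $\sqrt{2n}$.

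We confirm this for Gaussian perturbations of an arbitrary cost, and we determine the exponent. The result has two aspects.

- **For optimization,** primal-dual arguments usually guess the optimum, construct its dual certificate, and bound the second eigenvalue of that certificate. Here the optimum is unknown and may have polynomially large rank. We bound a higher eigenvalue of the certificate, and show that this controls the whole landscape.
- **For inference,** the result needs no assumption that the relaxation recovers the labels. It covers the regime of partial recovery, arbitrary graphs, and arbitrary corruptions fixed before the noise is drawn.

**Summary of our contribution.** Let $A=A_0+\sigma W$, where $\|A_0\|\le1$ and $W$ is a normalized Gaussian matrix. We prove that rank $n^{2/5+\varepsilon}\sigma^{-3/5}$ suffices (Theorem 2). This is polynomially below $\sqrt n$ when $\sigma$ is polynomially above $n^{-1/6}$. Together with a lower bound for $A_0=0$ (Theorem 3), it shows that the worst-case smoothed threshold is $n^{2/5+o(1)}$ whenever $\sigma=n^{-o(1)}$. We do not claim that the power of $\sigma$ is optimal.

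## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Eigenvalues in decreasing order are $\lambda_1,\lambda_2,\dots$. The letters $C,c$ denote positive absolute constants, and $n$ is always large.

### 2.1 Generative Model

A matrix $\Gamma\sim\mathrm{GOE}(N)$ is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. Its law is invariant under orthogonal conjugation, and

$$
\mathbb P\{\|\Gamma\|>2\sqrt N+u\}\le2e^{-u^2/4}. \tag{2}
$$

**Definition 1 (Smoothed Instance).** *Fixed:* a symmetric $A_0$ with $\|A_0\|\le1$, and a noise level $n^{-1/2}\le\sigma\le1$. *Observation:* $A=A_0+\sigma W$, where $\sqrt n\,W\sim\mathrm{GOE}(n)$. *Task:* solve (1) for $A$.

"With high probability" means with probability tending to one, uniformly in $A_0$ and $\sigma$. The exponents $\varepsilon,\delta,a$ below stay fixed as $n\to\infty$.

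### 2.2 Low-Rank Algorithm

The factorized program is

$$
\text{maximize }\ \langle A,UU^\top\rangle\qquad\text{subject to }\ U\in\mathbb R^{n\times k},\quad\operatorname{diag}(UU^\top)=\mathbf 1. \tag{3}
$$

For feasible $U$, let $S=\operatorname{Diag}(\operatorname{diag}(AUU^\top))-A$. We call $U$ *$\alpha$-critical* if

$$
\|SU\|_F\le\alpha,\qquad \langle S,\dot U\dot U^\top\rangle\ge-\alpha\|\dot U\|_F^2\quad\text{whenever }\operatorname{diag}(\dot UU^\top)=0.
$$

The $0$-critical points are the second-order critical points, and they include all local maxima. Riemannian trust-region methods find an $\alpha$-critical point in a number of iterations polynomial in $n$, $k$ and $1/\alpha$ (Boumal et al., 2019).

### 2.3 Problem of the Smoothed Rank

**Problem 1.** How large must $k$ be so that, for every $A_0$, with high probability all second-order critical points of (3) solve (1)?

### 2.4 Useful Definitions

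The dual of (1) minimizes $\operatorname{tr}D$ over diagonal matrices $D\succeq A$. Both programs are strictly feasible. Hence every optimal pair satisfies the Karush–Kuhn–Tucker conditions

$$
Z:=D-A\succeq0,\qquad ZX=0.
$$

We call $Z$ the *certificate*, and denote its eigenvalues in increasing order by $z_1\le\dots\le z_n$. Let $\Pi_\eta$ be its spectral projector for the interval $[0,\eta)$. The certificate is unique, because $D_{ii}=(AX)_{ii}$. It satisfies $\|Z\|\le\operatorname{tr}Z\le2n\|A\|$.

We call $A$ *regular* if $\|A\|\le4$ and the optimum $X$ is unique. The optimal value is convex in $A$, hence differentiable almost everywhere, and $X$ is unique at each point of differentiability. So a smoothed instance is regular with high probability.

Let $\tilde Z=\tilde D-\tilde A\succeq0$, with $\tilde D$ diagonal. Then $(\tilde D-D)X^{1/2}=\tilde ZX^{1/2}+(\tilde A-A)X^{1/2}$. The rows of $X^{1/2}$ are unit vectors, so

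$$
\|\tilde D-D\|_F\le\|(A-\tilde A)X^{1/2}\|_F+\big(\|\tilde Z\|\,\langle\tilde Z,X\rangle\big)^{1/2}. \tag{4}
$$

For $Y\succeq0$ and $\xi>0$, the *soft rank* is $\rho_\xi(Y)=\operatorname{tr}\big(Y(Y+\xi I)^{-1}\big)$. At most $2\rho_\xi(Y)$ eigenvalues of $Y$ exceed $\xi$. Finally, set

$$
\eta_j=\sigma(j/n)^{2/3},\qquad k_0=n^{2/5}\sigma^{-3/5},\qquad\text{so that}\quad j\eta_j=(j/k_0)^{5/3}. \tag{5}
$$

## 3 Technical Lemmas

The three lemmas of this section are proved in Appendix A. The first is a finite-dimensional form of the edge regularity of free convolution with a semicircle (compare Biane, 1997). Its failure probability is small enough for a large union bound.

**Lemma 1 (Edge Bound).** Let $M$ be a fixed symmetric $N\times N$ matrix, let $\sqrt N\,H\sim\mathrm{GOE}(N)$, and let $0<s\le1$. With probability at least $1-C\exp(-cN^2s^{52})$, the following holds. If $\|H\|\le5$ and $M+H\succeq0$, then $M+H$ has at most $CNs^{3/2}$ eigenvalues in $[0,s]$.

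The other two lemmas concern noise confined to a subspace:

$$
A=A'+\beta V\Gamma V^\top,\qquad\Gamma\sim\mathrm{GOE}(N),\qquad0<\beta\le n^{-1/2}. \tag{6}
$$

Here $A'$ is any fixed symmetric matrix, and $V\in\mathbb R^{n\times N}$ is fixed with orthonormal columns.

**Lemma 2 (Primal Bound on a Noisy Subspace).** Under (6), for all $\xi>0$ and $K\ge1$,

$$
\mathbb E\Big[\big(\rho_\xi(V^\top XV)-2\rho_{K\xi}(X)\big)_+^3\ \mathbb 1\{A\text{ regular}\}\Big]\le CKN^{3/2}/\beta .
$$

**Lemma 3 (Dual Bound on a Noisy Subspace).** Under (6), fix an integer $r\ge1$ and numbers $\eta\ge1/n$ and $t>0$. With probability at least $1-C/n$, the following holds. If $A$ is regular and $\sum_{l>r}\lambda_l(X)\le n^{-8}$, then

$$
\operatorname{tr}(V^\top\Pi_\eta V)\le\frac{4\eta}{t}\operatorname{tr}\Pi_\eta+CN^{1/4}(t/\beta)^{3/2}+CN^{49/52}(r\log n)^{3/52}.
$$

## 4 Exact Optimization through Low-Rank Factorization

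The analysis has two stages. We first show that the certificate has few small eigenvalues. We then convert this fact into a statement about every critical point.

### 4.1 First Stage: Spectrum of the Certificate

Lemmas 2 and 3 are strongest when $N$ is small. We therefore look for a few small subspaces that capture the solution and still carry independent noise. We construct them by revealing the noise in rounds. The underlying fact, that adaptive linear observations leave the rest of a Gaussian matrix Gaussian, is the one used in the conditioning method of Bolthausen (2014).

Fix $\delta>0$, an integer $1\le N\le n$, and a threshold $1/n\le\eta\le n^{-3\delta}\eta_N$. Put

$$
\beta=\frac{n^{-2\delta}\eta_N}{\sqrt N},\qquad \omega=n^{-10},\qquad P=\frac{\Pi_\eta}{\max(1,\operatorname{tr}\Pi_\eta)},\qquad Y=X+\omega P.
$$

The ratio $\eta_m/\sqrt m$ increases with $m$. Hence $\beta\le\sigma/\sqrt n$, and

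$$
\beta\sqrt m\le n^{-2\delta}\eta_m\qquad\text{for all }m\ge N. \tag{7}
$$

Write $\sigma W=(\sigma^2/n-\beta^2)^{1/2}\Gamma'+\beta\Gamma$, with independent $\Gamma',\Gamma\sim\mathrm{GOE}(n)$. We identify a subspace with a matrix whose columns are an orthonormal basis of it.

**Definition 2 (Refinement).** Let $\mathcal F_0$ be generated by $\Gamma'$, and start with a single *open block*, $\mathbb R^n$. Let $T=\lceil26/\delta\rceil+1$. In round $i=0,\dots,T-1$, treat each open block $V$ as follows.

1. Diagonalize $V^\top\mathbb E[Y\mid\mathcal F_i]V$, with eigenvalues in decreasing order.
2. The first $N$ eigenvectors, or all of them if there are fewer, span a *head*. Heads are not split again.
3. For $m=N,2N,4N,\dots$, the eigenvectors with indices in $(m,2m]$ span a new open block.
4. In this basis, reveal all entries of $V^\top\Gamma V$ except those in the diagonal blocks of the new open blocks.

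The revealed entries and $\mathcal F_i$ together generate $\mathcal F_{i+1}$.

At all times, the heads and open blocks decompose $\mathbb R^n$ orthogonally into at most

$$
L=(2\log n)^T=n^{o(1)}
$$

pieces. The bases chosen in round $i$ are $\mathcal F_i$-measurable. Orthogonal invariance and induction therefore give two properties.

- **(a)** Given $\mathcal F_i$, the residual $R_i=A-\mathbb E[A\mid\mathcal F_i]$ equals $\beta\sum_VV\Gamma_VV^\top$. The sum runs over the blocks open at the start of round $i$, and the $\Gamma_V$ are independent GOE matrices.
- **(b)** Let $V$ be a head created in round $i$. Condition on $\mathcal F_i$ and on all noise outside the diagonal block of $V$. Then $A$ has the form (6), with dimension at most $N$.

**Lemma 4 (Localization).** Suppose that the event

$$
\mathcal G=\{z_l\ge n^{-\delta}\eta_l\text{ for all }N<l\le n\}
$$

holds with high probability. Let $Q$ be the projector onto the blocks still open after the last round. Then with high probability,

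$$
\operatorname{tr}(QX)\le n^{-10}\qquad\text{and}\qquad\operatorname{tr}(Q\Pi_\eta)\le\tfrac12\operatorname{tr}\Pi_\eta .
$$

*Proof.* A bar with subscript $i$ denotes conditional expectation given $\mathcal F_i$. Let $\mathcal E_i$ be the event that $\mathbb P(\mathcal G\mid\mathcal F_l)\ge1/2$ for all $l\le i$. Markov's inequality gives $\mathbb P(\mathcal E_{T-1}^c)\le2T\,\mathbb P(\mathcal G^c)\to0$. Define

$$
\psi_i=\mathbb E\big[\mathbb 1_{\mathcal E_i}\langle\bar Z_i,\bar Y_i\rangle\big],\qquad e_i=\mathbb E\big[\mathbb 1_{\mathcal E_{i-1}}\langle|R_i|,Y\rangle\big],
$$

where $|R_i|=(R_i^2)^{1/2}$ and $\mathcal E_{-1}$ is the whole space. The quantity $\psi_i$ measures the failure of complementary slackness between two conditionally independent instances. We show that it contracts.

*Step 1: the unrevealed noise controls $\psi_i$.* We have $\bar Z_i=Z+(\bar D_i-D)+R_i$. Moreover $\langle Z,X\rangle=0$, and $\langle\bar D_i-D,X\rangle=\operatorname{tr}(\bar D_i-D)$ has conditional mean zero. Hence

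$$
\mathbb E[\langle\bar Z_i,X\rangle\mid\mathcal F_i]=\mathbb E[\langle R_i,X\rangle\mid\mathcal F_i]. \tag{8}
$$

Since $\operatorname{tr}P\le1$ and $\langle Z,P\rangle\le\eta$, we also have

$$
\langle\bar Z_i,P\rangle\le\eta+\|\bar D_i-D\|_F+\langle|R_i|,P\rangle.
$$

Apply (4) with $\tilde Z=\bar Z_i$, and use $\omega\sqrt{xy}\le x+\omega^2y$. This gives

$$
\omega\|\bar D_i-D\|_F\le\langle|R_i|,X\rangle+\langle\bar Z_i,X\rangle+\omega^2\big(\|R_i\|+\|\bar Z_i\|\big).
$$

The last term has expectation at most $Cn\omega^2\le\omega\eta$. Combining the three displays,

$$
\psi_i\le3e_i+2\omega\eta. \tag{9}
$$

*Step 2: $\psi_i$ controls the next round.* Let $V$ be an open block created in round $i$ from the indices $(m,2m]$. Then $\dim V\le m$. By interlacing, $\operatorname{tr}(V^\top\bar Y_iV)\le\sum_{l>m}\lambda_l(\bar Y_i)$. On $\mathcal G$, Ky Fan's inequality gives

$$
\langle Z,\bar Y_i\rangle\ge z_{m+1}\sum_{l>m}\lambda_l(\bar Y_i)\ge n^{-\delta}\eta_m\operatorname{tr}(V^\top\bar Y_iV).
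$$

Off $\mathcal G$, the left side is still nonnegative. Taking conditional expectations shows that, on $\mathcal E_i$,

$$
\operatorname{tr}(V^\top\bar Y_iV)\le\frac{2n^{\delta}}{\eta_m}\langle\bar Z_i,\bar Y_i\rangle. \tag{10}
$$

By (a), $|R_{i+1}|\preceq\beta\sum_V\|\Gamma_V\|VV^\top$, summed over the new open blocks. By (2) and $\operatorname{tr}Y\le2n$, the events $\|\Gamma_V\|>\sqrt{\dim V}\log n$ contribute less than $\omega\eta$ to $e_{i+1}$. The new blocks are $\mathcal F_i$-measurable, so (7) and (10) give

$$
e_{i+1}\le\log n\cdot\mathbb E\Big[\mathbb 1_{\mathcal E_i}\sum_V\beta\sqrt{\dim V}\operatorname{tr}(V^\top\bar Y_iV)\Big]+\omega\eta\le2Ln^{-\delta}(\log n)\,\psi_i+\omega\eta .
$$

*Step 3: iteration.* Together with (9), this yields $\psi_{i+1}\le n^{-\delta/2}\psi_i+5\omega\eta$. We have $\psi_0\le Cn$ and $\omega\eta\ge n^{-11}$, so $\psi_{T-1}\le11\omega\eta$. Applying (10) in the last round,

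$$
\mathbb E\big[\mathbb 1_{\mathcal E_{T-1}}\operatorname{tr}(QY)\big]\le22Ln^\delta\omega\eta/\eta_N=o(\omega).
$$

Thus $\operatorname{tr}(QY)\le\omega/2$ with high probability, which implies both claims. ∎

We can now bound the spectrum of the certificate.

**Theorem 1.** For every $\varepsilon>0$, with high probability,

$$
z_j\ge n^{-\varepsilon}\sigma(j/n)^{2/3}\qquad\text{for all }\ n^\varepsilon k_0\le j\le n.
$$

*Proof.* The proof is a bootstrap. A bound at indices above $N$ localizes the solution to the heads. The noise in the heads then gives a bound at indices polynomially smaller than $N$.

For $0<a\le1$, let $\mathsf H(a)$ be the following statement: for every $\delta>0$, with high probability, $z_j\ge n^{-\delta}\eta_j$ for all $n^ak_0\le j\le n$. The statement $\mathsf H(1)$ is vacuous. It suffices to prove that $\mathsf H(a)$ implies $\mathsf H(0.99a)$, since finitely many applications then give the theorem.

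Assume $\mathsf H(a)$, and let $N=\min(n,\lceil n^ak_0\rceil)$. Fix $0<\delta\le a/200$ and an index $j$ with $n^{0.99a}k_0\le j\le N$. If no such index exists, there is nothing to prove. Otherwise

$$
N/k_0\ge n^{0.99a},\qquad N\le2n^{0.01a}j. \tag{11}
$$

We show that $z_j\ge\eta:=n^{-3\delta}\eta_j$ with high probability, uniformly in $j$. This is enough. Indeed, we may apply it to $O(1/\delta)$ indices with consecutive ratios at most $n^\delta$. Monotonicity then gives $z_j\ge n^{-4\delta}\eta_j$ throughout the range, and $\delta$ is arbitrarily small.

Since $\eta_j\ge1/k_0\ge n^{-0.7}$, we have $1/n\le\eta\le n^{-3\delta}\eta_N$. Run the refinement with these $\delta,N,\eta$. By $\mathsf H(a)$, Lemma 4 applies. By (b), Lemmas 2 and 3 apply to each head. Their bounds increase with the dimension, so we may use the value $N$ for all heads. We work on the event that $A$ is regular.

*Step 1: $X$ is close to a matrix of rank much less than $N$.* Let $\xi_l=n^{1-l\delta}$ for $0\le l\le l_*:=\lfloor11/\delta\rfloor$. Using (5), put

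$$
g_*=n^\delta\big(n^\delta N^{3/2}/\beta\big)^{1/3}=n^{2\delta}N(k_0/N)^{5/9}\ge1.
$$

Apply Lemma 2 with $K=n^\delta$, followed by Markov's inequality. Except with probability $CLl_*n^{-3\delta}$, every head $V$ and every $1\le l\le l_*$ satisfy

$$
\rho_{\xi_l}(V^\top XV)\le g_*+2\rho_{\xi_{l-1}}(X).
$$

The function $x/(x+\xi)$ is concave, so deleting the off-diagonal blocks of a matrix cannot decrease its soft rank. By Lemma 4,

$$
\rho_{\xi_l}(X)\le\sum_{\text{heads }V}\rho_{\xi_l}(V^\top XV)+\frac{\operatorname{tr}(QX)}{\xi_l}\le L\big(g_*+2\rho_{\xi_{l-1}}(X)\big)+1.
$$

Starting from $\rho_{\xi_0}(X)\le1$, we obtain $\rho_{\xi_{l_*}}(X)\le(4L)^{l_*}g_*=n^{o(1)}g_*$. Hence $r=\lceil n^\delta g_*\rceil$ satisfies

$$
\sum_{l>r}\lambda_l(X)\le n\xi_{l_*}\le n^{-8}.
$$

*Step 2: $Z$ has fewer than $j$ eigenvalues below $\eta$.* Apply Lemma 3 to every head, with this $r$ and with $t=16L\eta$. The total failure probability is at most $CL/n$. By Lemma 4, the heads carry at least half of $\operatorname{tr}\Pi_\eta$. Summing over them gives

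$$
\tfrac12\operatorname{tr}\Pi_\eta\le\tfrac14\operatorname{tr}\Pi_\eta+CL\Big[(16L)^{3/2}N^{1/4}(\eta/\beta)^{3/2}+N\Big(\frac{r\log n}{N}\Big)^{3/52}\Big].
$$

The definitions of $\eta$ and $\beta$ give $N^{1/4}(\eta/\beta)^{3/2}=n^{-3\delta/2}j$. By (11), $r/N\le2n^{3\delta-0.55a}$. So the second term in the bracket is at most $n^{-0.03a}N\le2n^{-0.02a}j$. Since $L=n^{o(1)}$, we conclude that $\operatorname{tr}\Pi_\eta<j$, that is, $z_j\ge\eta$. ∎

### 4.2 Second Stage: Optimality of Critical Points

The next lemma is deterministic. It tests the Hessian with random tangent directions, as in Mei et al. (2017), McRae and Boumal (2024) and Ling (2025). We restrict those directions to the part of $U$ that avoids the bottom eigenvectors of $Z$.

**Lemma 5 (Sufficient Condition on the Certificate).** Suppose that $z_j>0$ and $k\ge j+4+4\|A\|/z_j$. Then every $\alpha$-critical point $U$ of (3) satisfies $\langle A,X-UU^\top\rangle\le3n\alpha$.

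*Proof.* Let $\hat X=UU^\top$, and write $S=\hat D-A$. The optimality gap is

$$
\gamma=\langle A,X-\hat X\rangle=\langle Z,\hat X\rangle=-\langle S,X\rangle.
$$

Choose an orthogonal projector $J$ on $\mathbb R^k$, of rank $d=k-j$, such that the columns of $UJ$ are orthogonal to the bottom $j$ eigenvectors of $Z$. Put $B=UJU^\top$. Then $0\preceq B\preceq\hat X$, and

$$
z_j\operatorname{tr}B\le\langle Z,B\rangle\le\gamma. \tag{12}
$$

Let $u_i$ be the rows of $U$. Take centered jointly Gaussian vectors $g_i\in\mathbb R^k$ with $\mathbb E\,g_ig_l^\top=X_{il}J$, and set $\dot u_i=(I-u_iu_i^\top)g_i$. These rows form a tangent direction $\dot U$, with $\mathbb E\|\dot U\|_F^2\le nd$ and

$$
\mathbb E\langle\dot u_i,\dot u_l\rangle=X_{il}\big(d-B_{ii}-B_{ll}+\hat X_{il}B_{il}\big).
$$

Since $SX=(\hat D-D)X$, we have $\sum_iB_{ii}(SX)_{ii}=\langle S-Z,B\rangle$. Averaging the second-order condition therefore gives

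$$
-\alpha nd\le-d\gamma+2\langle Z-S,B\rangle+\langle S+A,B\rangle-\langle A,X\circ\hat X\circ B\rangle .
$$

The matrix $X\circ\hat X\circ B$ is positive semidefinite and has trace $\operatorname{tr}B$. Also $|\langle S,B\rangle|=|\langle SU,UJ\rangle|\le\alpha\sqrt n$. With (12), we get

$$
d\gamma\le\big(2+2\|A\|/z_j\big)\gamma+\alpha\sqrt n+\alpha nd.
$$

The coefficient of $\gamma$ on the right is at most $d/2$, which proves the claim. ∎

Our main theorem answers Problem 1.

**Theorem 2.** Fix $\varepsilon>0$. With high probability, a smoothed instance has both of the following properties.

1. Program (1) has a unique optimum, and its rank is at most $n^{2/5+\varepsilon}\sigma^{-3/5}$.
2. For all $k\ge n^{2/5+\varepsilon}\sigma^{-3/5}$ and all $\alpha\ge0$, every $\alpha$-critical point of (3) has value within $3n\alpha$ of the optimum of (1). In particular, every second-order critical point solves (1).

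*Proof.* We may assume $\varepsilon\le1/4$. Let $j=\lceil n^{\varepsilon/2}k_0\rceil\le n$. By Theorem 1 and (5), with high probability $A$ is regular and $z_j\ge n^{-\varepsilon/2}/k_0$. Then $ZX=0$ forces $\operatorname{rank}X<j$. Moreover,

$$
j+4+4\|A\|/z_j\le j+4+16n^{\varepsilon/2}k_0\le n^\varepsilon k_0,
$$

so Lemma 5 applies. ∎

**Theorem 3.** If $A_0=0$, then with high probability $\operatorname{rank}X>n^{2/5}/\log^2n$. Hence no feasible point of (3) solves (1) when $k\le n^{2/5}/\log^2n$.

*Remark.* Theorem 3 shows that the exponent $2/5$ in Theorem 2 is optimal. It concerns the pure-noise scale discussed in Section 1, and we claim no priority for it. Appendix A gives a proof so that the paper is self-contained.

## 5 Example Instances

Rescaling $A$ changes neither the optimum nor the second-order critical points. Both corollaries follow from Theorem 2 after such a rescaling.

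**Corollary 1 (Synchronization with Corruptions).** Let $A=\frac\theta n yy^\top+M+W$, where $y\in\{\pm1\}^n$ and the symmetric matrix $M$ are fixed. Suppose that $|\theta|+\|M\|\le n^{o(1)}$. Then with high probability, every second-order critical point of (3) solves (1) when $k\ge n^{2/5+\varepsilon}$.

This covers every signal strength up to the exact recovery threshold $\theta=\sqrt{2\log n}$ (Bandeira, 2018).

**Corollary 2 (Arbitrary Graphs).** Let $M$ be the adjacency matrix of any graph of maximum degree $1\le\Delta\le\sqrt n$, with arbitrary edge weights in $[-1,1]$. Let $A=M+W$. Then with high probability, every second-order critical point of (3) solves (1) when $k\ge n^{2/5+\varepsilon}\Delta^{3/5}$.

## A Proofs

**Proof of Lemma 1.** We may assume that $N^2s^{52}$ exceeds a large constant, since otherwise the claim is trivial. Let $\tau=\frac1N\operatorname{tr}$ and $y=s^6$. For $p,q\in\{1,2\}$, put $G_p=(M+H+(ps+\mathrm iy)I)^{-1}$ and $m_p=\tau(G_p)$, and define

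$$
\begin{aligned}
f_p&=\tau(HG_p)+m_p^2,\\
g_{pq}&=\tau(HG_pG_q)+(m_p+m_q)\tau(G_pG_q),\\
h_{pq}&=\tau(HG_pHG_q)+(m_p+m_q)\tau(HG_pG_q)-m_pm_q.
\end{aligned}
$$

For fixed $B$ we have $\mathbb E[HBH]=\tau(B)I+B^\top/N$. Apply Gaussian integration by parts to the first factor $H$ in each line. The terms coming from $\tau(B)I$ cancel the remaining terms on that line. The terms coming from $B^\top/N$ contain at most three resolvents, each of norm at most $1/y$. So each function has expectation $O(y^{-3}/N)$.

On the convex set $\{\|H\|\le5\}$, each function is $Cy^{-4}N^{-1/2}$-Lipschitz in Frobenius norm. Compose it with the metric projection onto this set. By (2), its expectation remains $O(y^{-3}/N)$, which is at most $s^2/2$. Gaussian concentration now shows that, except with probability

$$
C\exp(-cN^2s^4y^8)=C\exp(-cN^2s^{52}),
$$

all these functions have modulus at most $s^2$ if $\|H\|\le5$.

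Suppose also that $M+H\succeq0$. Then the resolvents have norm at most $1/s$, and replacing $y$ by $0$ changes each function by $O(ys^{-4})=O(s^2)$. From now on take $y=0$. All the functions are $O(s^2)$, and $G_1\succeq G_2\succ0$.

The bound on $f_p$ gives $m_p^2\le5m_p+O(s^2)$, so $m_p\le C$. Put $d=m_1-m_2=s\,\tau(G_1G_2)$ and $\tilde H=H+2m_1I$. Expanding gives

$$
\begin{aligned}
\tau(\tilde HG_1\tilde HG_1)&=m_1^2+h_{11}+2m_1g_{11},\\
\tau(\tilde HG_1\tilde HG_2)&=m_1m_2+d^3/s+h_{12}+(3m_1-m_2)g_{12}.
\end{aligned}
$$

The first trace is at least the second, because $\tilde HG_1\tilde H\succeq0$. Hence $d^3/s\le Cd+Cs^2$, and so $d\le C\sqrt s$. Each eigenvalue of $M+H$ in $[0,s]$ contributes at least $1/(6Ns)$ to $d$, and the others contribute positively. The claim follows. ∎

**Proof of Lemma 2.** Add the barrier $\mu\log\det X$ to the objective of (1), and in this proof let $X$ denote the resulting maximizer. For regular $A$, it converges to the optimum of (1) as $\mu\to0$. By Fatou's lemma, it suffices to prove the bound for all small $\mu$.

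The maximizer satisfies $\mu X^{-1}=D-A$ for a diagonal $D$. It is a smooth function of $A$, with derivative $\mathcal H$ of norm at most $n^2/\mu$. Differentiating the optimality condition shows that $\mathcal H$ is self-adjoint and

$$
\langle B,\mathcal HB\rangle=\max\Big\{2\langle B,\dot X\rangle-\mu\|X^{-1/2}\dot XX^{-1/2}\|_F^2:\ \dot X=\dot X^\top,\ \operatorname{diag}\dot X=0\Big\}\ge0. \tag{13}
$$

Let $\Lambda=V^\top XV$, $G=(\Lambda+\xi I)^{-1}$ and $J=G^{1/2}V^\top$. Put $h=JXJ^\top=I-\xi G$, so that $0\preceq h\preceq I$ and $dh=\xi G\,(d\Lambda)\,G$. Let $\tilde\Gamma$ be an independent copy of $\Gamma$, and set $B=J^\top\tilde\Gamma J$. Gaussian integration by parts gives

$$
\mathbb E\langle\Gamma,h\rangle=\beta\xi\,\mathbb E\big\langle VG\tilde\Gamma GV^\top,\mathcal H(V\tilde\Gamma V^\top)\big\rangle=\beta\xi\,\mathbb E\langle B,\mathcal HB\rangle.
$$

The second equality is cyclicity of the trace of operators on symmetric matrices, since $\tilde\Gamma$ is isotropic. As $\|h\|_F\le\sqrt N$ and $\mathbb E\|\Gamma\|_F\le2N$, we obtain

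$$
\beta\xi\,\mathbb E\langle B,\mathcal HB\rangle\le2N^{3/2}. \tag{14}
$$

We bound the left side from below with a trial direction in (13). Fix $\Gamma$ with $\|A\|\le4$. Let $P'$ be the spectral projector of $X$ for $[0,K\xi]$, and put

$$
F=JX^{1/2}P',\qquad g=\|F\|_F^2,\qquad v_i=FX^{1/2}e_i .
$$

We have $\|JX^{1/2}\|\le1$, and $I-P'$ has rank at most $2\rho_{K\xi}(X)$. Therefore

$$
g\ge\rho_\xi(\Lambda)-2\rho_{K\xi}(X),\qquad\|v_i\|\le1,\qquad\sum_i\|v_i\|^2\le K\xi g.
$$

Let $M=X^{1/2}F^\top\tilde\Gamma FX^{1/2}$, and let $\Delta$ be its diagonal part, so $\Delta_{ii}=v_i^\top\tilde\Gamma v_i$. The matrix $\dot X=M-\frac12(\Delta X+X\Delta)$ has zero diagonal. Write $\tilde{\mathbb E}$ for expectation over $\tilde\Gamma$.

For the linear term of (13), we have $\tilde{\mathbb E}\langle B,M\rangle=\tilde{\mathbb E}\|F^\top\tilde\Gamma F\|_F^2\ge g^2$. Also $\|JXe_i\|\le1$ and $\|J\|_F^2\le N/\xi$, so

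$$
\tilde{\mathbb E}\langle B,\Delta X\rangle=2\sum_i\langle v_i,Je_i\rangle\langle v_i,JXe_i\rangle\le2\sum_i\|v_i\|\,\|Je_i\|\le2\sqrt{KgN}.
$$

Assume that $g^3\ge16KN$. Then $\tilde{\mathbb E}\langle B,\dot X\rangle\ge g^2/2$.

For the quadratic term,

$$
\begin{aligned}
\mu\|X^{-1/2}\dot XX^{-1/2}\|_F^2&\le2\mu\|\tilde\Gamma\|_F^2+2\langle D-A,\Delta X\Delta\rangle\\
&\le2\mu\|\tilde\Gamma\|_F^2+2\sum_i(D_{ii}+4)\Delta_{ii}^2.
\end{aligned}
$$

The weights $D_{ii}+4$ are nonnegative, and $\tilde{\mathbb E}\Delta_{ii}^2=2\|v_i\|^4\le2\|v_i\|^2$. Moreover,

$$
\sum_iD_{ii}\|v_i\|^2=\langle A+\mu X^{-1},X^{1/2}F^\top FX^{1/2}\rangle\le4K\xi g+\mu g.
$$

So the quadratic term has mean at most $32K\xi g+C\mu N^2$. For small $\mu$ this is at most $33K\xi g$.

Insert $\theta\dot X$ in (13), with $\theta=g/(66K\xi)$. This gives $\tilde{\mathbb E}\langle B,\mathcal HB\rangle\ge g^3/(132K\xi)$. By (14),

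$$
\mathbb E\big[g^3\,\mathbb 1\{\|A\|\le4\}\big]\le16KN+264KN^{3/2}/\beta\le CKN^{3/2}/\beta.\qquad∎
$$

**Proof of Lemma 3.** For a large absolute constant $C_1$, let

$$
s=\max\Big\{\frac t{\beta\sqrt N},\ \Big(\frac{C_1r\log n}N\Big)^{1/52}\Big\}.
$$

We show that $\operatorname{tr}(V^\top\Pi_\eta V)\le(4\eta/t)\operatorname{tr}\Pi_\eta+CNs^{3/2}$, which implies the lemma. This is trivial if $s\ge1$. Otherwise $N\ge C_1\log n$, so (2) gives $\|\Gamma\|\le5\sqrt N$ with probability at least $1-1/n$.

*A net for the dual solution.* Let $\mathcal S$ be the set of $\Gamma$ for which $\|\Gamma\|\le5\sqrt N$, $A$ is regular, and $\sum_{l>r}\lambda_l(X)\le n^{-8}$. For $\Gamma\in\mathcal S$, let $X_r$ be a best rank-$r$ approximation of $X$. Write $V^\top X_rV=BB^\top$ with $B\in\mathbb R^{N\times r}$.

The pair $(B,\Gamma B)$ lies in a Euclidean ball of radius $6n$ and dimension $2Nr$. Partition this ball into at most $\exp(CNr\log n)$ cells of diameter $n^{-8}$. For each cell that occurs, fix a representative $\tilde\Gamma\in\mathcal S$, with corresponding $\tilde A,\tilde X,\tilde D,\tilde Z$.

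If $\Gamma$ and $\tilde\Gamma$ share a cell, then $\|\beta(\Gamma-\tilde\Gamma)B\|_F\le6n^{-8}$. Since $\|A-\tilde A\|\le8$ and $\operatorname{tr}(X-X_r)\le n^{-8}$, it follows that

$$
\|(A-\tilde A)X^{1/2}\|_F\le10n^{-4}.
$$

The same holds with $\tilde X$ in place of $X$. Consequently,

$$
\langle\tilde Z,X\rangle\le\langle\tilde Z,X\rangle+\langle Z,\tilde X\rangle=\langle A-\tilde A,X-\tilde X\rangle\le20n^{-7/2}.
$$

By (4) and $\|\tilde Z\|\le8n$, we get $\|D-\tilde D\|_F\le1/n\le\eta$. Hence

$$
Z+\eta I\preceq\tilde D+2\eta I-A\preceq Z+3\eta I. \tag{15}
$$

*A union bound over the net.* Fix a representative. The compression of $\tilde D+2\eta I-A$ to the orthogonal complement of $V$ does not depend on $\Gamma$. It is positive definite, as one sees by taking $\Gamma=\tilde\Gamma$. The Schur complement on $V$ therefore has the form $\tilde M-\beta\Gamma$, with $\tilde M$ deterministic.

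Apply Lemma 1 to $(\tilde M-\beta\Gamma)/(\beta\sqrt N)$ for every representative. By the choice of $C_1$, the total failure probability is at most $C/n$.

For the representative of the actual $\Gamma$, (15) shows that $\tilde M-\beta\Gamma\succ0$. So this matrix has at most $CNs^{3/2}$ eigenvalues in $[0,t]$. Also by (15),

$$
(\tilde M-\beta\Gamma)^{-1}=V^\top(\tilde D+2\eta I-A)^{-1}V\succeq\frac1{4\eta}V^\top\Pi_\eta V.
$$

Thus at most $CNs^{3/2}$ eigenvalues of $V^\top\Pi_\eta V$ exceed $4\eta/t$. All its eigenvalues are at most one, and its rank is at most $\operatorname{tr}\Pi_\eta$. Summing them proves the claim. ∎

**Proof of Theorem 3.** By scaling, take $A=W$. We compare the optimal value of (1) with that of (3).

*Value of (1).* The rigidity theorem of Erdős, Yau and Yin (2012) implies that, for fixed $\delta>0$, with high probability every eigenvalue of $W$ is within $n^{-2/3+\delta}$ of its semicircle quantile. Let $m=\lceil n^{2/5}\rceil$. Then $\lambda_1(W)$ and $\lambda_m(W)$ are both $2+O(n^{-2/5})$.

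Let the columns of $U_0$ be the top $m$ eigenvectors, multiplied by $\sqrt{n/m}$. Obtain $U$ by normalizing the rows of $U_0$. By orthogonal invariance, each squared row norm of $U_0$ has mean $1$ and variance at most $2/m$. So $\mathbb E\|U-U_0\|_F^2\le2n/m$. With $M=\lambda_1(W)I-W\succeq0$,

$$
\langle M,UU^\top\rangle\le2\langle M,U_0U_0^\top\rangle+2\|M\|\,\|U-U_0\|_F^2.
$$

By Markov's inequality, the value of (1) is at least $2n-n^{3/5}\log n$ with high probability.

*Value of (3).* Rotate each feasible $U$ so that $U^\top U=n\operatorname{Diag}(q)$, where $q\in\mathbb R^k$ is a nonincreasing probability vector. Put $F=\sqrt n\,U\operatorname{Diag}(q)^{1/2}$, so that $UU^\top=(FF^\top)^{1/2}$. The inequality of Araki and Yamagami (1981) states that

$$
\|(FF^\top)^{1/2}-(F'F'^\top)^{1/2}\|_F\le\sqrt2\,\|F-F'\|_F.
$$

Let $G$ be a standard Gaussian $n\times k$ matrix, and set $x_i(q)=\sum_lq_l(G_{il}^2-1)$. The Sudakov–Fernique comparison gives

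$$
\mathbb E\max_U\langle W,UU^\top\rangle\le\frac2{\sqrt n}\mathbb E\max_U\langle G,F\rangle\le2\,\mathbb E\max_q\sum_i\sqrt{1+x_i(q)}.
$$

For $x\ge-1$ we have $\sqrt{1+x}\le1+\varphi(x)$, where $\varphi(x)=x/2-\min(x^2,1)/12$ is $1$-Lipschitz. The moments satisfy $\mathbb Ex_i(q)^2=2\|q\|^2$ and $\mathbb Ex_i(q)^4\le60\|q\|^4$. The Paley–Zygmund inequality then gives

$$
\mathbb E\varphi(x_i(q))\le-\|q\|^2/720\le-1/(720k).
$$

By symmetrization and contraction,

$$
\mathbb E\max_q\sum_i\big[\varphi(x_i(q))-\mathbb E\varphi(x_i(q))\big]\le2\,\mathbb E\max_q\sum_lq_l\zeta_l,
$$

where $\zeta_l=\sum_i\epsilon_i(G_{il}^2-1)$ and the $\epsilon_i$ are independent signs. The $\zeta_l$ are uncorrelated with variance $2n$. Every admissible $q$ is a convex combination of uniform distributions on initial segments. So the right side is at most $2\big(\sum_{l\le k}2n/l\big)^{1/2}$.

By Gaussian concentration, the value of (3) fluctuates by $O(\sqrt n)$. Hence, with high probability, it is at most

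$$
2n-\frac n{360k}+\sqrt n\log n.
$$

For $k=\lfloor n^{2/5}/\log^2n\rfloor$, this is smaller than the value of (1). So no optimum of (1) has rank at most $k$. ∎
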